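# Gossip opinion dynamics with prejudices: sharp bounds on the persistent oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the persistent oscillations of the gossip Friedkin–Johnsen dynamics can be. Let the prejudices lie in $[0,1]$. If no influence weight exceeds $w$, the stationary opinion profile is dominated, in the directionally convex order, by a Dirichlet process of intensity $1/w$ evaluated at the expected opinions. The intensity is optimal for every $w$, and does not depend on the size of the network, its topology, the susceptibilities or the activation rate. With no restriction on the weights, the supremum of the stationary variance of an opinion over all networks is exactly $(5\sqrt5-11)/2\approx0.0902$. We also bound the cross-correlation matrices used in influence estimation, and obtain error bounds for partially observed opinions that stay finite as the spectral gap vanishes.

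## 1 Introduction

A basic task in the study of social networks is to explain why disagreement survives repeated interaction. In the Friedkin–Johnsen (F&J) model [1] it survives because each agent remains attached to a prejudice. When synchronous rounds are replaced by random pairwise encounters, the opinions typically oscillate forever, although their expectations and time averages converge [2, 3].

Ravazzi, Hojjatinia, Lagoa and Dabbene [4] turned these oscillations into a resource. They recover the influence matrix from the stationary cross-correlations of partially observed opinions; see also the survey [5]. The oscillations are thus the signal when one estimates the network, and the noise when one estimates the expected opinions. Their size, however, is not quantified in [4], whose error bounds contain unspecified constants and diverge with the inverse spectral gap. This suggests a question: *how large can the oscillations be, over all networks?*

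The closest earlier work is by Acemoglu, Como, Fagnani and Ozdaglar [6], on a related model with stubborn agents. They represent the stationary second moments through two coupled Markov chains, compute them for special topologies, and study them on large, rapidly mixing graphs. Xing and Johansson [7] prove concentration of expected and time-averaged opinions over random graphs. Frasca and Hendrickx [8] bound the error of the random consensus value in averaging algorithms without prejudices. To our knowledge, the only bound available for a stationary opinion on an arbitrary network is the trivial comparison with a Bernoulli variable, which gives variance at most $1/4$. In the model of [6] this cannot be improved, since that model contains the voter model.

The present work shows that the dynamics of [4] behave differently. There, neighbors are sampled uniformly and the step sizes of each agent sum to one. These two features force every opinion to be less dispersed than an explicit Beta variable, and they lower the worst-case variance to the inverse fifth power of the golden ratio.

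The proofs use classical tools: the gamma representation of the Dirichlet process [9], stochastic comparison of monotone Markov chains [10], and a biconcave majorant in the spirit of Burkholder's method [11]. The new ingredients are a one-step inequality for the Dirichlet process under gossip and the construction of the majorant.

## 2 Problem formulation

### 2.1 The gossip F&J model

We use the model of [4]. There are $n$ agents, and agent $i$ has a set $\mathcal N_i$ of $d_i\ge1$ neighbors. The graph may be directed and may have self-loops. The influence matrix $W$ is row-stochastic, with $W_{ij}=0$ for $j\notin\mathcal N_i$. Agent $i$ has a susceptibility $\lambda_i\in[0,1]$ and a prejudice $u_i$, and is called *stubborn* if $\lambda_i=0$. After an affine change of scale, $u\in[0,1]^n$.

At each time $k$, a set $\mathcal V_k$ of $\beta n\geq1$ agents is drawn uniformly. Each $i\in\mathcal V_k$ picks $j\in\mathcal N_i$ uniformly and sets

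$$x_i(k+1)=\lambda_i\big((1-W_{ij})x_i(k)+W_{ij}x_j(k)\big)+(1-\lambda_i)u_i. \tag{1}$$

The other opinions are unchanged, and all draws are independent. We assume throughout that, in the graph of $W$, every agent has a path to some agent $i$ with $\lambda_i<1$.

Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $D=\operatorname{diag}(d_i)$. The expected update matrix
$$\overline A=(1-\beta)I+\beta\Lambda\big(I-D^{-1}(I-W)\big)$$
is Schur stable [4, Lemma 2]. Two trajectories in $[0,1]^n$ driven by the same draws satisfy $\mathbb E|x(k)-x'(k)|\le\overline A^k\mathbf 1$ entrywise. Hence there is a unique stationary law, and $x(k)$ converges to it in distribution from any initial condition in the cube.

Let $x(\infty)$ have this law, and put $m=\mathbb E[x(\infty)]$. Then

$$\frac{\lambda_i}{d_i}\sum_{j\in\mathcal N_i}W_{ij}(m_j-m_i)=(1-\lambda_i)(m_i-u_i). \tag{2}$$

Thus the mean profile $m$ is preserved whichever agents are active. The stationary cross-correlation matrices $\Sigma^{[\ell]}=\mathbb E[x(k)x(k+\ell)^\top]$ satisfy

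$$\Sigma^{[\ell]}-mm^\top=(\Sigma^{[0]}-mm^\top)(\overline A^\top)^\ell. \tag{3}$$

**Example 1** ([6, Section 2.1]). An agent with $\lambda_i=1$ gives weight $1/2$ to each of two stubborn neighbors with prejudices $0$ and $1$. Its stationary opinion is uniform on $[0,1]$ and has variance $1/12$. We shall see that this is the worst case when the weights are at most $1/2$, but not in general.

### 2.2 The comparison process

For $\alpha>0$, let $\gamma$ be a gamma random measure on $[0,1]$. Disjoint intervals $I$ receive independent gamma masses of shape $\alpha|I|$ and unit scale. The *Dirichlet process of intensity $\alpha$* has distribution function
$$F(s)=\gamma([0,s])/\gamma([0,1]).$$

We use the following standard facts [9, 12]. A sum of independent unit-scale gamma variables is independent of the proportions of its terms. The variable $F(h)$ has law $\mathrm{Beta}(\alpha h,\alpha(1-h))$, and
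$$\operatorname{Cov}(F(h),F(h'))=\frac{G(h,h')}{1+\alpha},\qquad G(h,h'):=\min\{h,h'\}-hh'.$$
Finally, for $f_0,f_1>0$ we have [12, eq. (1)]

$$\mathbb E\big[(f_1F(h)+f_0(1-F(h)))^{-\alpha}\big]=f_1^{-\alpha h}f_0^{-\alpha(1-h)}. \tag{4}$$

A function $\phi\in C^2([0,1]^n)$ is *directionally convex* if all its second partial derivatives are nonnegative. Monomials and smooth convex functions of weighted averages are examples.

## 3 Bounds on the oscillations

From now on, $w\in(0,1]$ is any number such that $W_{ij}\le w$ whenever $\lambda_i>0$. The choice $w=1$ is always allowed. For equal weights $W_{ij}=1/d_i$, one may take $w=1/\min_i d_i$.

### 3.1 The stationary law

**Theorem 1 (Dirichlet domination).** *Let $\alpha=1/w$. For every directionally convex $\phi$,*

$$\mathbb E\,\phi(x(\infty))\le\mathbb E\,\phi\big(F(m_1),\dots,F(m_n)\big). \tag{5}$$

*In particular, for every agent $i$ and every continuous convex $\phi:[0,1]\to\mathbb R$,*

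$$\mathbb E\,\phi(x_i(\infty))\le\mathbb E\,\phi(B),\qquad B\sim\mathrm{Beta}\big(\alpha m_i,\alpha(1-m_i)\big). \tag{6}$$

*For every $w\in(0,1]$ and every $\alpha>1/w$, inequality (6) fails on some network with weight bound $w$.*

Here $B=m_i$ if $m_i\in\{0,1\}$. The inequalities are proved in Appendix A, and their optimality in Section 5. Taking $w=1$ shows that, on every network, each opinion is dominated by the generalized arcsine law with the same mean.

**Corollary 1.** *If $0<m_i<s<1$, then*

$$\mathbb P(x_i(\infty)\ge s)\le\exp\Big(-\frac1w\Big[m_i\ln\frac{m_i}{s}+(1-m_i)\ln\frac{1-m_i}{1-s}\Big]\Big). \tag{7}$$

*The same bound holds for $\mathbb P(x_i(\infty)\le s)$ if $0<s<m_i<1$. Consequently $\mathbb P(|x_i(\infty)-m_i|\ge\epsilon)\le2e^{-2\epsilon^2/w}$.*

**Proof.** Take $\phi(y)=(f_1y+f_0(1-y))^{-1/w}$ with $f_1=m_i/s$ and $f_0=(1-m_i)/(1-s)$. This function is positive and convex, and is at least $1$ on the tail in question. Apply (6) and (4). The last claim follows from Pinsker's inequality. ∎

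### 3.2 Variances and cross-correlations

Theorem 1 bounds every variance by $1/8$. The exact worst case is

$$v^\star:=\max_{0\le h\le1}\frac{h(1-h)^2}{2-h}=\frac{5\sqrt5-11}{2}=0.09016\ldots, \tag{8}$$

where the maximum is attained at $h=(3-\sqrt5)/2$.

**Theorem 2 (Largest oscillations).** *The supremum of $\operatorname{Var}x_i(\infty)$ over all networks, parameters and agents equals $v^\star$.*

For small weights, the whole family of matrices used in [4] admits a stronger bound.

**Proposition 1.** *Let $\kappa=\min\{w/(1+w),\,w/(2-w)\}$. For all $i,j$ and all $\ell\ge0$,*
$$\Sigma^{[\ell]}_{ij}-m_im_j\le\kappa\,G(m_i,m_j).$$
*The constant $\kappa$ is optimal whenever $1/w$ is an integer.*

Both upper bounds are proved in Appendix B. The matching examples are in Section 5.

## 4 Consequences for partial observations

Suppose that the dynamics are stationary and that, for $k=1,\dots,t$, the opinion $x_i(k)$ is read when $p_i(k)=1$. The vectors $p(k)\in\{0,1\}^n$ are i.i.d. and independent of the dynamics, with $\pi_i=\mathbb E[p_i(k)]>0$. This covers both observation schemes of [4], where $m_i$ is estimated by
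$$\widehat x_i(t)=\frac1{\pi_it}\sum_{k=1}^tp_i(k)x_i(k).$$

**Corollary 2.** *With $\lambda_{\max}=\max_i\lambda_i$ and $2/0=\infty$,*
$$\mathbb E(\widehat x_i(t)-m_i)^2\le\kappa\,m_i(1-m_i)\min\Big\{1,\frac{2}{t\beta(1-\lambda_{\max})}\Big\}+\frac{(1-\pi_i)m_i}{\pi_it}.$$
*Moreover, let $\widetilde x_i$ be the plain average of the available readings of agent $i$. With probability at least $1-\eta$, every agent that is read at least once satisfies*
$$|\widetilde x_i-m_i|\le\sqrt{\tfrac w2\ln(2n/\eta)}.$$

**Proof.** Conditioning on the trajectory shows that the mean square error equals
$$\operatorname{Var}\Big(\frac1t\sum_kx_i(k)\Big)+\frac{1-\pi_i}{\pi_it}\,\mathbb E[x_i(\infty)^2],$$
and $\mathbb E[x_i(\infty)^2]\le m_i$. The row sums of $\overline A$ are at most $r=1-\beta(1-\lambda_{\max})$, and $G(m_i,m_j)\le m_i(1-m_i)$. By (3) and Proposition 1, the autocovariance at lag $\ell$ is at most $\kappa m_i(1-m_i)r^\ell$. Summing over lags gives the first claim.

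Given the observation times, Jensen's inequality shows that $\widetilde x_i$ satisfies (6), and hence Corollary 1. A union bound gives the second claim. ∎

Thus, with equal weights and minimum degree much larger than $\ln n$, one stationary reading per agent estimates the entire expected profile, however slowly the network mixes.

## 5 Extremal networks

The examples below are stars with center $o$ and stubborn leaves. The stationary law of $x_o$ is invariant under one update of $o$, so it does not depend on $\beta$.

**Example 2 (Optimality in Theorem 1).** Fix $c>0$ and a large integer $r$. Let $u_o=0$ and $\lambda_o=1-c/r$. The center gives weight $w$ to one leaf with prejudice $1$, and weight $(1-w)/r\le w$ to each of $r$ leaves with prejudice $0$. By (2), $m_o\to w/(1+c)$ as $r\to\infty$.

Meeting a leaf with prejudice $0$ multiplies $x_o$ by $q=\lambda_o(1-(1-w)/r)$. Hence $\mathbb P(x_o(\infty)\le q^k)\ge(r/(r+1))^k$.

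Suppose that (6) holds with intensity $\alpha$, and take $\phi(y)=(2q^k-y)_+$. The left side is at least $q^k(r/(r+1))^k$, while the right side is $O(q^{k(1+\alpha m_o)})$ as $k\to\infty$. Therefore
$$\alpha m_o\ln(1/q)\le\ln(1+1/r).$$
Letting $r\to\infty$ gives $\alpha w(c+1-w)/(1+c)\le1$. Letting $c\to\infty$ gives $\alpha\le1/w$.

**Example 3 (Optimality in Theorem 2).** Take $w=1$ in Example 2. An update sets $x_o$ to $\lambda_o$ with probability $1/(r+1)$, and to $\lambda_ox_o$ otherwise. Hence
$$\mathbb E[x_o(\infty)^p]=\frac{\lambda_o^p}{r+1-r\lambda_o^p}\longrightarrow\frac1{1+pc}\qquad(r\to\infty).$$
With $h=1/(1+c)$, the variance tends to $h(1-h)^2/(2-h)$. This equals $v^\star$ when $c$ is the golden ratio. For $r=100$ and $c=1.6$ the variance is already about $0.0887$, which exceeds $1/12$. By continuity, the zero weights may be replaced by small positive ones.

The extremal agent therefore trusts a single extremist, meets that extremist rarely, and drifts toward the opposite prejudice between meetings. Letting $h\to0$ also shows that $\kappa=1/2$ is optimal in Proposition 1 for $w=1$.

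**Example 4 (Equality in Proposition 1).** Let $\lambda_o=1$, and let the center give weight $w=1/d$ to each of $d\ge2$ leaves with prejudices in $\{0,1\}$, not all equal. The variance $v$ solves $v=(1-w)^2v+w^2m_o(1-m_o)$. Hence $v=\frac{w}{2-w}m_o(1-m_o)$.

## 6 Concluding remarks

We have shown that the oscillations of the gossip F&J dynamics are dominated by a Dirichlet process whose optimal intensity is the reciprocal of the largest weight, and that their worst-case variance is $(5\sqrt5-11)/2$. In both problems stars are asymptotically extremal, so feedback through a larger network cannot worsen these constants.

The results concern the stationary regime and use the global range of the prejudices. We have not proved a comparison that weights each prejudice by its influence on the given agent. Lower bounds on the covariance matrix, which influence estimation also needs, require further assumptions, since equal prejudices produce no oscillations.

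## Appendix A. Proof of Theorem 1

Let $\alpha=1/w$ and $X=(F(m_1),\dots,F(m_n))$. Call a function $\Psi(y,z)$ on $[0,1]\times[0,1]^n$ *admissible* if $\Psi$ and $\chi=\partial_y\Psi$ are continuous and $\chi$ is nondecreasing in each of its $n+1$ arguments.

In Lemmas 1 and 2, we fix an admissible $\Psi$ and $h\in(0,1)$, and the points $m_l\in[0,1]$ are arbitrary. For $b\in[0,1]$ and $h+\delta\in[0,1]$, define
$$J(b,\delta)=\mathbb E\,\Psi\big((1-b)F(h)+bF(h+\delta),X\big)-\mathbb E\,\Psi(F(h),X),$$
$$L(b,\delta)=b\max\{1,|\delta|/w\}.$$

**Lemma 1.** *There is a nondecreasing $\psi:[0,1]\to\mathbb R$ with the following properties.*

*(a) For all $u,v\in[0,1]$, $\ \mathbb E[(u-F(h))\chi(F(h),X)]\le(u-h)\psi(v)$.*

*(b) If $\Theta$ is a random variable in $(0,1]$ with $L(b,\delta)\,\mathbb E[1/\Theta]\le1$, then*
$$J(b,\delta)\le\begin{cases}b\delta\,\mathbb E\,\psi(\Theta)&\text{if }\delta>0,\\ b\delta\,\mathbb E\,\psi(1-\Theta)&\text{if }\delta<0.\end{cases}$$

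**Proof.** Let $\xi$ be a standard exponential variable independent of $\gamma$, and put $S=\gamma([0,1])+\xi$. Let $\iota_l$ be $0$, $1/2$ or $1$ according as $m_l<h$, $m_l=h$ or $m_l>h$. Define
$$\widetilde X_l=\frac{\gamma([0,m_l])+\iota_l\xi}{S},\qquad\psi(v)=\mathbb E\,\chi\Big(\frac{\gamma([0,h])+v\xi}{S},\widetilde X\Big).$$
The function $\psi$ is nondecreasing.

*Size biasing.* For an interval $I$ of positive length, obtain $\gamma^I$ from $\gamma$ by multiplying its restriction to $I$ by $1+\xi/\gamma(I)$. Let $\Delta$ be the increment of $F$ over $I$. Let $F^I$, $X^I$ and $\Delta^I$ be the corresponding quantities for $\gamma^I$, whose total mass is $S$.

The restriction of $\gamma$ outside $I$, its normalized restriction to $I$, and the mass $\gamma(I)$ are independent. Weighting a gamma law by its variable raises the shape by one, as does adding $\xi$. So, for bounded $\Phi$ depending on finitely many values of $F$,
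$$\mathbb E[\gamma(I)\Phi(F)]=\alpha|I|\,\mathbb E\,\Phi(F^I).$$
The total mass of $\gamma$ has mean $\alpha$ and is independent of $F$. Hence

$$\mathbb E[\Delta\,\Phi(F)]=|I|\,\mathbb E\,\Phi(F^I). \tag{9}$$

The variable $T=\xi/(\gamma(I)+\xi)$ has law $\mathrm{Beta}(1,\alpha|I|)$, is independent of $\gamma^I$, and satisfies $T\Delta^I=\xi/S$. Since the extra mass $\xi$ is placed in $I$,

$$X^I\le\widetilde X\ \text{ if }I\subset(h,1],\qquad X^I\ge\widetilde X\ \text{ if }I\subset[0,h]. \tag{10}$$

*Part (a).* Apply (9) and (10) to $(h,1]$ and to $[0,h]$. This gives
$$\mathbb E[(1-F(h))\chi(F(h),X)]\le(1-h)\psi(0)\le(1-h)\psi(v),$$
$$\mathbb E[F(h)\chi(F(h),X)]\ge h\psi(1)\ge h\psi(v).$$
Now use $u-F(h)=u(1-F(h))-(1-u)F(h)$.

*Part (b).* Assume $b>0$. Let $I=(h,h+\delta]$ if $\delta>0$, and $I=(h+\delta,h]$ if $\delta<0$. Let $Q$ be uniform on $[0,1]$, and take $Q$ and $\Theta$ independent of $(\gamma,\xi)$. The fundamental theorem of calculus and (9) give
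$$J(b,\delta)=b\delta\,\mathbb E\,\chi\big(F^I(h)+\operatorname{sgn}(\delta)\,bQ\Delta^I,\ X^I\big).$$
For $s\ge0$,
$$\mathbb P(\Theta T>s)=\mathbb E\,(1-s/\Theta)_+^{\alpha|\delta|}\ge1-s\max\{1,\alpha|\delta|\}\,\mathbb E[1/\Theta]\ge1-s/b.$$
Thus $\Theta T$ is stochastically larger than $bQ$, and both are independent of $\gamma^I$. For either sign of $\delta$, replacing $bQ$ by $\Theta T$ can therefore only increase the expression for $J$.

After this replacement, the first argument of $\chi$ is $(\gamma([0,h])+\Theta\xi)/S$ if $\delta>0$, and $(\gamma([0,h])+(1-\Theta)\xi)/S$ if $\delta<0$. By (10), replacing $X^I$ by $\widetilde X$ can again only increase the expression. ∎

**Lemma 2.** *Let $b_j\in[0,w]$ sum to one, and let $h+\delta_j\in[0,1]$. Suppose that $\sum_jb_j\delta_j=c(h-u)$ with $c\ge0$ and $u\in[0,1]$. Then*
$$\sum_jJ(b_j,\delta_j)+c\,\mathbb E[(u-F(h))\chi(F(h),X)]\le0.$$

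**Proof.** Put $P=\sum_jb_j(\delta_j)_+$ and $N=\sum_jb_j(-\delta_j)_+$. The process $1-F(1-s)$ has the same finite-dimensional laws as $F$, and $\Psi(1-y,\mathbf 1-z)$ is admissible. By reflection we may therefore assume $P\ge N$.

By Lemma 1(a), the last term in the statement is at most $-(P-N)\psi(1)$. Indices with $b_j\delta_j=0$ contribute nothing and are ignored. If $N=0$, apply Lemma 1(b) with $\Theta=1$, which is allowed because $L(b_j,\delta_j)\le1$.

Suppose that $N>0$. Put $\nu=N/P\le1$, and let $L'$ be the largest value of $L(b_j,\delta_j)$ with $\delta_j<0$. Such indices have $b_j<1$ and $b_j|\delta_j|/w\le h<1$, so $0<L'<1$. We claim that each value $L=L(b_j,\delta_j)$ with $\delta_j>0$ satisfies

$$L\Big(1+\frac{\nu L'}{1-L'}\Big)\le1. \tag{11}$$

Granting this, apply Lemma 1(b) as follows. For $\delta_j<0$, take $\Theta=L'$. For $\delta_j>0$, take $\Theta=1-L'$ with probability $\nu$ and $\Theta=1$ otherwise, which (11) allows. Then
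$$\sum_jJ(b_j,\delta_j)\le P\big[\nu\psi(1-L')+(1-\nu)\psi(1)\big]-N\psi(1-L')=(P-N)\psi(1),$$
and the lemma follows.

To prove (11), write $L=L(b,s)$ and $L'=L(b',-r)$, where $b+b'\le1$, $0<s\le1-h$ and $0<r\le h$. Note that (11) holds whenever $L+L'\le1$. We also use the fact that, for $0\le p\le w<g\le1$,

$$\frac{pg}{w}+\frac{(1-p)(1-g)}{1-w}=1-\frac{(g-w)(w-p)}{w(1-w)}\le1. \tag{12}$$

There are four cases.

1. If $r,s\le w$, then $L+L'=b+b'\le1$.
2. If $r,s>w$, then $L+L'\le s+r\le1$.
3. If $s\le w<r$, then $wL'=b'r$. This is at most $b'h$, and also at most $N\le P\le(1-b')(1-h)$. Inequality (12) with $(p,g)=(b',h)$ gives $L'+wL'/(1-w)\le1$, that is, $L'\le1-w$. Since $L=b\le w$, we have $L+L'\le1$.
4. If $r\le w<s$, then $L=bs/w\le b(1-h)/w$ and $L'=b'\le w$. Since $bs\le P$, we also have $\nu L\le N/w\le(1-b)h/w$. The left side of (11) is thus at most $b(1-h)/w+(1-b)h/(1-w)$. Apply (12) with $(p,g)=(b,1-h)$. ∎

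**Lemma 3.** *For every agent $i$ and every admissible $\Psi$,*
$$\frac1{d_i}\sum_{j\in\mathcal N_i}\mathbb E\,\Psi\Big(\lambda_i\big((1-W_{ij})X_i+W_{ij}X_j\big)+(1-\lambda_i)u_i,\ X\Big)\le\mathbb E\,\Psi(X_i,X).$$

**Proof.** Put $h=m_i$. By (2), the updated opinion has mean $h$. If $h\in\{0,1\}$, both it and $X_i$ equal $h$ almost surely, so assume $0<h<1$.

Let $Y=\lambda_iX_i+(1-\lambda_i)u_i$. Convexity in $y$ gives
$$\mathbb E\,\Psi(Y,X)+(1-\lambda_i)\,\mathbb E[(X_i-u_i)\chi(Y,X)]\le\mathbb E\,\Psi(X_i,X).$$
It suffices to bound the left side of the lemma by the left side of this inequality.

If $\lambda_i>0$, apply Lemma 2 to the admissible function $\Psi(\lambda_iy+(1-\lambda_i)u_i,z)$, with
$$b_j=W_{ij},\qquad\delta_j=m_j-h,\qquad u=u_i,\qquad c=d_i(1-\lambda_i)/\lambda_i.$$
Its hypothesis is (2), and dividing its conclusion by $d_i$ gives the required bound.

If $\lambda_i=0$, then $Y=u_i=h$, and we need $\mathbb E[(X_i-h)\chi(h,X)]\ge0$. This is Lemma 1(a) with $u=h$, applied to the admissible function $y\,\chi(h,z)$. ∎

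**Proof of Theorem 1.** Let $\mathcal T$ be the random affine map that performs one step of (1), taken independent of $X$. Condition on the active set, and pass from $X$ to $\mathcal TX$ by replacing one coordinate at a time.

When coordinate $i$ is replaced, condition also on the choices of the other agents. Every other coordinate, whether already replaced or not, is then a nondecreasing affine function of $X$. So $\phi$, viewed as a function of coordinate $i$ and of $X$, is admissible. Lemma 3 gives $\mathbb E\,\phi(\mathcal TX)\le\mathbb E\,\phi(X)$.

Composition with an affine map whose linear part is nonnegative preserves directional convexity. Conditioning on all steps but the first and using induction, we find that the dynamics started from $x(0)=X$ satisfy

$$\mathbb E\,\phi(x(k))\le\mathbb E\,\phi(X)\qquad\text{for all }k. \tag{13}$$

Letting $k\to\infty$ proves (5). Approximating a continuous convex function uniformly by its Bernstein polynomials, which are convex, proves (6). Optimality is Example 2. ∎

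## Appendix B. Proofs of Proposition 1 and Theorem 2

Start the dynamics from $x(0)=m$. By (2) the mean is always $m$, and the covariance matrix $\Gamma(k)$ converges to $\Sigma^{[0]}-mm^\top$. This trajectory is the conditional expectation, given the gossip draws, of the trajectory started from $X$. So (13) with $w=1$ yields

$$\Gamma_{jj}(k)\le\tfrac12m_j(1-m_j). \tag{14}$$

We shall use two kernels $C$ on $[0,1]^2$. Each is symmetric, nonnegative, concave in each variable, and invariant under $(h,h')\mapsto(1-h,1-h')$. Write $K(h)=C(h,h)$. For each kernel we prove by induction that

$$\Gamma_{ij}(k)\le C(m_i,m_j)\qquad\text{for all }i,j. \tag{15}$$

This is clear for $k=0$. For an agent $i$, put $h=m_i$, $\delta_j=m_j-h$, and
$$f(b)=\sum_{j\in\mathcal N_i}\Big(\mathbb E\big[((1-b_j)x_i(k)+b_jx_j(k)-h)^2\big]-K(h)\Big).$$

**Lemma 4.** *Assume (15) at time $k$. At time $k+1$ it holds for $i\ne j$, and for $i=j$ if $\lambda_i=0$ or $m_i\in\{0,1\}$. For any other $i=j$, it holds provided that $b=(W_{ij})_{j\in\mathcal N_i}$ satisfies*

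$$f(b)\le\frac{2K(h)}h\sum_jb_j\delta_j. \tag{16}$$

**Proof.** Condition on $\mathcal V_k$, which does not change the mean. Given $x(k)$, the expected new opinion of agent $i$ is $\sum_lM_{il}x_l(k)+(1-\sum_lM_{il})u_i$, for a substochastic matrix $M$. This map fixes $m$, so concavity and nonnegativity give

$$\sum_lM_{il}\,C(m_l,h')\le C(m_i,h')\qquad\text{for all }h'. \tag{17}$$

Distinct agents choose independently. Their new covariance is therefore $(M\Gamma(k)M^\top)_{ij}$, and applying (17) twice bounds it by $C(m_i,m_j)$.

An inactive agent keeps its variance. An active agent with $\lambda_i=0$ or $m_i\in\{0,1\}$ has new variance zero. In the remaining case, (2) gives $\frac{\lambda_i}{d_i}\sum_jb_j\delta_j\le(1-\lambda_i)h$. By (16), the new variance is at most
$$\lambda_i^2\Big(K(h)+\frac{f(b)}{d_i}\Big)\le K(h)\big(\lambda_i^2+2\lambda_i(1-\lambda_i)\big)\le K(h).\qquad∎$$

Reflecting all opinions and prejudices about $1/2$ leaves (14) and (15) unchanged. When treating agent $i$, we may therefore assume $\sum_jW_{ij}\delta_j\ge0$. By (15), the $j$th term of $f(b)$ is at most

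$$b_j^2\big(K(h+\delta_j)-K(h)+\delta_j^2\big)-2b_j(1-b_j)\big(K(h)-C(h,h+\delta_j)\big). \tag{18}$$

**Proof of Proposition 1.** Consider first $\ell=0$. Theorem 1 with $\phi(x)=x_ix_j$ gives the constant $w/(1+w)$.

For the other constant, take $C=\kappa'G$ with $\kappa'=w/(2-w)$. Let $P=\sum_jb_j(\delta_j)_+$ and $N=\sum_jb_j(-\delta_j)_+$, so that $N\le P$. Summing (18) gives
$$f(b)\le\sum_jb_j^2|\delta_j|\big(\kappa'+(1-\kappa')|\delta_j|\big)-2\kappa'\big(hP+(1-h)N\big).$$
The first sum is at most
$$wP\big(\kappa'+(1-\kappa')(1-h)\big)+wN\big(\kappa'+(1-\kappa')h\big)\le wP(1+\kappa')=2\kappa'P.$$
Hence $f(b)\le2\kappa'(1-h)(P-N)$, which is (16). This proves the case $\ell=0$.

Averaging (17) over $\mathcal V_k$ gives the same inequality with $\overline A$ in place of $M$. Together with (3), this extends the bound to every lag. Optimality follows from Examples 3 and 4. ∎

**Proof of Theorem 2.** In view of Example 3, only the upper bound remains.

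*The kernel.* Let $a\in(0,1/2)$ solve $\frac1{224}+\frac37a(1-a)=v^\star$. Put $\mu=\frac37a$ and $K_0=\mu(1-a)$. Then
$$0.27<a<0.28,\qquad\mu>0.115,\qquad K_0>0.085.$$
Define the symmetric kernel
$$C(h,h')=\frac1{224}+\frac37\Big[h(1-h')-(h-a)_+(1-h'-a)_+\Big],\qquad h\le h'.$$

Call $h$ *central* if $a<h<1-a$. If $h$ is not central, then $C(h,\cdot)=\frac1{224}+\frac37G(h,\cdot)$. If $h$ is central, then $C(h,\cdot)$ is piecewise affine, with breakpoints $a,h,1-a$ and decreasing slopes
$$\tfrac37(1-h),\quad\mu,\quad-\mu,\quad-\tfrac37h.$$
So $C$ has the required properties. Moreover $C\le\frac1{224}+\frac37G$, and $K\le v^\star$ with equality at central points. It suffices to prove (16).

The function $f$ is convex and the right side of (16) is linear in $b$. We need only check the vertices of the polytope
$$\Big\{b\ge0:\ \sum_jb_j=1,\ \sum_jb_j\delta_j\ge0\Big\}.$$
A vertex is either a unit vector with $\delta_j\ge0$, or is supported on two indices with $\delta_j>0>\delta_l$ and $b_j\delta_j+b_l\delta_l=0$. By (18), indices outside the support contribute nonpositive terms.

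*Vertices with one neighbor.* With $\delta=\delta_j\ge0$, we must show

$$\Gamma_{jj}(k)+\delta^2-K(h)\Big(1+\frac{2\delta}h\Big)\le0. \tag{19}$$

If $h$ is not central, use $\Gamma_{jj}(k)\le\frac1{224}+\frac37m_j(1-m_j)$. The left side of (19) is then at most
$$\frac{\delta}{7h}\Big(h(4\delta-3)-\frac1{16}\Big).$$
This is nonpositive because $h(4\delta-3)\le h(1-4h)\le1/16$.

If $h$ is central and $m_j\le4/5$, then $\Gamma_{jj}(k)\le v^\star=K(h)$ and $h\delta\le m_j^2/4\le0.16<2v^\star$. So (19) holds.

If $h$ is central and $m_j\ge4/5$, then by (14) the left side of (19) is at most the value at $y=m_j$ of the convex function
$$y\mapsto\tfrac12y(1-y)+(y-h)^2-v^\star\,\frac{2y-h}{h}.$$
At $y=4/5$ this is nonpositive, since $0.08<v^\star$ and $h(4/5-h)<2v^\star$. At $y=1$ it is nonpositive by (8). Hence it is nonpositive on $[4/5,1]$.

*Vertices with two neighbors.* Write $\delta_j=s\in(0,1-h]$ and $\delta_l=-r$ with $r\in(0,h]$. The weights are $b_j=r/(r+s)$ and $b_l=s/(r+s)$. Define
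$$U(\delta)=\frac{K(h+\delta)-K(h)+\delta^2}{|\delta|},\qquad R(\delta)=2\big(K(h)-C(h,h+\delta)\big).$$
By (18), $f(b)\le\frac{rs}{(r+s)^2}H(s,r)$, where
$$H(s,r)=rU(s)+sU(-r)-R(s)-R(-r).$$
We must show $H\le0$.

If $h$ is not central, the bound $C\le\frac1{224}+\frac37G$ is an equality at $(h,h)$. Substituting it gives
$$H(s,r)\le\tfrac87rs-\tfrac37(r+s)\le0,$$
because $4rs\le(r+s)^2\le r+s$.

If $h$ is central, put $\sigma=h-a$ and $\tau=1-a-h$. On $[-\sigma,\tau]$ we have $U(\delta)=|\delta|$ and $R(\delta)=2\mu|\delta|$, where we set $U(0)=0$. On each of $[-h,-\sigma]$ and $[\tau,1-h]$, the function $R$ is affine, and $U$ is an affine function plus $\frac37\sigma\tau/|\delta|$, hence convex. At $\delta=-h$ and $\delta=1-h$ we have $U=|\delta|-K_0/|\delta|$ and $R=2K_0$.

Thus $H$ is convex in each variable on each cell of the grid $\{0,\tau,1-h\}\times\{0,\sigma,h\}$, and it suffices to check the grid points. If $s=0$ or $r=0$, then $H\le0$ because $R\ge0$. Next,
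$$H(\tau,\sigma)=2\sigma\tau-2\mu(\sigma+\tau)\le(1-2a)\big(\tfrac12-a-2\mu\big)<0,$$
$$H(1-h,h)=2h(1-h)-K_0\Big(\frac h{1-h}+\frac{1-h}h+4\Big)\le\tfrac12-6K_0<0.$$
Since $1-h=1-a-\sigma$ and $K_0/(1-h)\ge\mu$,
$$\begin{aligned}H(1-h,\sigma)&=2\sigma(1-h)-\frac{\sigma K_0}{1-h}-2K_0-2\mu\sigma\\&\le2\sigma\big(1-a-\tfrac32\mu-\sigma\big)-2K_0\\&\le\tfrac12\big(1-a-\tfrac32\mu\big)^2-2K_0<\tfrac12(0.56)^2-0.17<0.\end{aligned}$$
The remaining point $(\tau,h)$ is the mirror image of this one under $h\mapsto1-h$.

This proves (16), and hence (15) for all $k$. Letting $k\to\infty$ gives $\operatorname{Var}x_i(\infty)\le K(m_i)\le v^\star$. ∎
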